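\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathbb X}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathscr P}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\law}{law}

\title{Mecke-type characterizations of the Dirichlet--Ferguson measure\\ with state-dependent kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Mecke-type identity for the Dirichlet--Ferguson measure when the location and the weight of the inserted atom are drawn from an unknown kernel, which has diffuse locations and may depend on the random measure itself. Suppose that the kernel has a positive density whose logarithm is continuous at Dirac masses, uniformly in the inserted atom. We prove that every random probability satisfying the identity has a law equivalent to a Dirichlet--Ferguson measure, and equal to one if the kernel is Markov. For Markov kernels with weights in $(0,1)$, positivity and continuity may be replaced by the existence of a dominated density at weight zero. The solutions are then mixtures of Dirichlet--Ferguson processes.
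\end{abstract}

\section{Introduction and the main results}

Throughout, $(\X,\mathcal X)$ is a measurable space whose singletons are measurable. We write $\mathbf M$ for the set of measures on $\X$, with the $\sigma$-algebra generated by the maps $\mu\mapsto\mu B$, and $\PP\subseteq\mathbf M$ for the set of probability measures. Random elements of $\mathbf M$ and $\PP$ are called \emph{random measures} and \emph{random probabilities}. A finite measure is \emph{diffuse} if every set of positive measure has a subset of smaller positive measure. Put $\A:=\X\times[0,1]$, $\A_0:=\X\times(0,1)$, and
\[
\mu^a:=(1-t)\mu+t\delta_x,\qquad a=(x,t)\in\A .
\]
A \emph{kernel} is an $s$-finite kernel $K$ from $\mathbf M$ to $\A$. It is \emph{Markov} if $K(\mu,\A)=1$ for all $\mu$.

\paragraph{The Mecke-type identity}
We say that a random measure $\eta$ satisfies the \emph{Mecke-type identity with kernel $K$} if
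\begin{equation}\label{M}
\E\int F(\eta,x)\dd\eta(x)=\E\int F\big((1-t)\eta+t\delta_x,x\big)\,K(\eta,\mathrm dx\dd t)
\end{equation}
for all measurable $F\ge0$. For a random probability, only the restriction of $K$ to $\PP$ matters.

Let $\sigma\neq0$ be a finite measure on $\X$ and $\beta:=\sigma\X$. The \emph{Dirichlet--Ferguson measure} $\D_\sigma$ \cite{Fer} is the law of the random probability whose values on each measurable partition $(X_1,\dots,X_m)$ have the Dirichlet distribution with parameter $(\sigma X_1,\dots,\sigma X_m)$. It satisfies \eqref{M} with the constant Markov kernel
\[
\Lambda_\sigma(\mathrm dx\dd t):=\mathrm d\sigma(x)\,(1-t)^{\beta-1}\dd t ,
\]
see \cite{Fer,DSL} and \cite[Thm.~2.1]{Last}. Two converses are known, both in the spirit of Mecke's characterization of the Poisson process \cite{Mecke}.

\begin{theorem*}[Dello Schiavo and Lytvynov {\cite[Thm.~1.1]{DSL}}; cf.\ Sethuraman \cite{Set}]
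Let $\sigma\ne0$ be finite and diffuse. If a random measure $\eta$ satisfies \eqref{M} with $K\equiv\Lambda_\sigma$, even only for $F$ not depending on $x$, then $\eta\sim\D_\sigma$.
\end{theorem*}

\begin{theorem*}[Last {\cite[Thm.~1.1]{Last}}]
Let $\nu\in\PP$ take some value other than $0,\frac12,1$, and let $G$ be a probability measure on $[0,1]$ with mean in $(0,1)$. If a random measure $\eta$ satisfies \eqref{M} with $K\equiv\nu\otimes G$, then $\nu\otimes G=\Lambda_\sigma$ and $\eta\sim\D_\sigma$ for some $\sigma$.
\end{theorem*}

\paragraph{Main results}
Both theorems assume that the inserted atom is independent of $\eta$, and that its weight is independent of its location. We show that, for diffuse locations, both independence properties follow from either of two regularity conditions.

The first condition concerns the dependence on $\mu$. We call $K$ \emph{regular} if $K(\mu,\mathrm da)=k(\mu,a)\dd\Lambda(a)$ for $\mu\in\PP$, where
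\begin{enumerate}
\item[(R1)] $\Lambda$ is a finite measure on $\A$ with diffuse first marginal;
\item[(R2)] $k\colon\PP\times\A\to(0,\infty)$ is measurable;
\item[(R3)] there is $Y\in\mathcal X$ with $\Lambda(Y\times(0,1))>0$ such that
\[
\lim_{u\uparrow1}\ \sup_{\mu\in\PP:\ \mu\{y\}\ge u}\ \sup_{a\in\A}\ \Big|\log\frac{k(\mu,a)}{k(\delta_y,a)}\Big|=0,\qquad y\in Y .
\]
\end{enumerate}
Condition (R3) asks for continuity in total variation at some Dirac masses only. Elsewhere $k$ may be any positive measurable function. The measure $\Lambda$ need not be a product, may be singular in $t$, and may charge $t=0$ and $t=1$.

The second condition concerns the dependence on $t$. We call $K$ \emph{diffuse} if there is a measurable $U\colon\X\to[0,1]$ such that
\begin{equation}\label{U}
K\big(\mu,\{U=r\}\times[0,1]\big)=0,\qquad \mu\in\PP,\ r\in[0,1].
\end{equation}
On a standard Borel space one can take $U$ injective, and \eqref{U} says that no location has positive mass. Regular kernels are diffuse, because a diffuse probability space carries a uniform random variable. Given a random probability $\eta$ and a measurable family $(\sigma_\mu)_{\mu\in\PP}$ of finite measures on $\X$, we say that $K$ has \emph{dominated density $\sigma_\eta$ at zero} if $K(\mu,\cdot)$ is carried by $\A_0$ for all $\mu\in\PP$ and
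\begin{gather}
\lim_{\eps\downarrow0}\eps^{-1}K\big(\eta,B\times(0,\eps]\big)=\sigma_\eta B\quad\text{a.s., for each }B\in\mathcal X,\label{germ}\\
\E\sup_{0<\eps<1}\eps^{-1}K\big(\eta,\X\times(0,\eps]\big)<\infty .\label{dom}
\end{gather}
A random measure satisfying \eqref{M} with a Markov kernel is automatically a random probability (Lemma~\ref{l:mass}).

\begin{theorem}[Characterization of $\D_\sigma$]\label{t:main}
For a random measure $\eta$, the following are equivalent:
\begin{enumerate}
\item[$(i)$] $\eta\sim\D_\sigma$ for some finite diffuse $\sigma\ne0$;
\item[$(ii)$] $\eta$ satisfies \eqref{M} with some regular Markov kernel;
\item[$(iii)$] $\eta$ satisfies \eqref{M} with some diffuse Markov kernel having a deterministic dominated density at zero.
\end{enumerate}
In $(ii)$ and $(iii)$, necessarily $K(\eta,E)=\Lambda_\sigma E$ a.s.\ for each measurable $E\subseteq\A$.
\end{theorem}

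Each of the two reverse implications comes from a more general result. The first does not require $K$ to be Markov.

\begin{theorem}[Regular kernels]\label{t:reg}
Let a random probability $\eta$ satisfy \eqref{M} with a regular kernel $K$. Then there are a finite diffuse measure $\sigma\ne0$ and a measurable $H\colon\PP\to(0,\infty)$ such that $\law\eta=H\D_\sigma$ and
\begin{equation}\label{KH}
K(\mu,\mathrm da)=\frac{H(\mu^a)}{H(\mu)}\,\Lambda_\sigma(\mathrm da)\qquad\text{for $\D_\sigma$-a.e.\ }\mu .
\end{equation}
If $d_k(\mu,\mu'):=\sup_a|\log k(\mu,a)-\log k(\mu',a)|$ is finite for all $\mu,\mu'\in\PP$, then $H$ can be chosen so that
\begin{equation}\label{mod}
|\log H(\mu)-\log H(\mu')|\le d_k(\mu,\mu'),\qquad\mu,\mu'\in\PP .
\end{equation}
\end{theorem}

\begin{theorem}[Kernels with a density at zero]\label{t:mix}
Let $\eta$ satisfy \eqref{M} with a diffuse Markov kernel $K$ having dominated density $\sigma_\eta$ at zero. Then $\sigma_\eta\neq0$ a.s., $K(\eta,E)=\Lambda_{\sigma_\eta}E$ a.s.\ for each measurable $E\subseteq\A$, and the conditional law of $\eta$ given $\sigma_\eta$ is $\D_{\sigma_\eta}$.
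\end{theorem}

\begin{remark}
For diffuse $\nu$ and $G((0,1))>0$, Last's theorem is the case $k\equiv1$, $\Lambda=\nu\otimes G$ of the implication $(ii)\Rightarrow(i)$. Last also allows $\nu$ to have atoms. This is impossible for state-dependent kernels: we show in \S\ref{s:ex} that the implication fails without the diffuseness in (R1), the positivity in (R2), or the uniformity in (R3).
\end{remark}

\begin{remark}
Once the kernel is unknown, the test functions must be allowed to depend on $x$, as in \cite{Last}. Indeed, if $(x_n,t_n)$ are i.i.d.\ with any law $\Lambda$ on $\A_0$, then $\sum_nt_n\prod_{j<n}(1-t_j)\,\delta_{x_n}$ satisfies \eqref{M} with $K\equiv\Lambda$ for all $F$ not depending on $x$.
\end{remark}

\paragraph{Motivations and related work}
On a standard Borel space, and for a diffuse Markov kernel carried by $\A_0$, identity \eqref{M} has a simple meaning. Deleting a size-biased atom and renormalizing preserves the law of $\eta$, and $K$ is the conditional law of the deleted atom given the remainder. Characterizations by size-biased deletion go back to McCloskey \cite{McC}. Pitman \cite{Pit} and Gnedin, Haulk and Pitman \cite{GHP} obtained the two-parameter Poisson--Dirichlet laws, up to exceptional cases, from independence assumptions on the weights. Gil-Leyva, Lijoi, Mena and Pr\"unster \cite[Thm.~2.6]{GLMP} weakened independence of the stick-breaking variables to the Markov property, under additional regularity conditions. Here the deleted atom may depend on all the remaining weights and locations.

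For general $K$, identity \eqref{M} is an analogue of the Georgii--Nguyen--Zessin formula \cite{NZ}. Theorem~\ref{t:reg} is then akin to the theorems of Kozlov and Sullivan \cite{Koz,Sul}, which recover a potential from positive continuous conditional probabilities, and to Handa's study \cite{Han} of Fleming--Viot processes through quasi-invariance. In our setting the reference measure $\D_\sigma$ is part of the conclusion.

\paragraph{Plan of the work}
In \S\ref{s:pre} we derive a symmetry property from \eqref{M}. In \S\ref{s:proofs} we prove the theorems and three corollaries. Counterexamples are collected in \S\ref{s:ex}.

\section{Preliminaries}\label{s:pre}

\paragraph{Total mass and ergodicity}
We start with two elementary facts. The second is the standard contraction argument for stick-breaking, cf.\ \cite{Set}.

\begin{lemma}\label{l:mass}
If $\eta$ satisfies \eqref{M} with a Markov kernel, then $\eta\in\PP$ a.s.
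\end{lemma}

\begin{proof}
Let $Z:=\eta\X$. Taking $F=1$ gives $\E Z=1$. Since $\mu^a\X>1$ implies $\mu\X>1$, taking $F=\one\{\mu\X>1\}$ gives $\E[Z\one\{Z>1\}]\le\mathbb P(Z>1)$. Thus $Z\le1$ a.s., and so $Z=1$ a.s.
\end{proof}

Put $P_\sigma f(\mu):=\int f(\mu^a)\dd\Lambda_\sigma(a)$. A \emph{cylinder function} is a function $\mu\mapsto g(\mu B_1,\dots,\mu B_m)$ on $\PP$ with $g$ Lipschitz.

\begin{lemma}\label{l:erg}
Let $\sigma\ne0$ be finite. For each cylinder function $f$, $P_\sigma^nf\to\int f\dd\D_\sigma$ uniformly on $\PP$. Consequently, $\D_\sigma$ is the only $P_\sigma$-invariant probability measure on $\PP$, and every $H\in L^1(\D_\sigma)$ with $P_\sigma H=H$ a.e.\ is a.e.\ constant.
\end{lemma}

\begin{proof}
Insert the same $n$ independent $\Lambda_\sigma$-distributed atoms into $\mu$ and $\mu'$. On each set, the results differ by at most $\prod_{j\le n}(1-t_j)$, which has mean $(\beta/(\beta+1))^n$. Since $\D_\sigma$ is invariant, the convergence follows. Cylinder functions form an algebra generating the $\sigma$-algebra of $\PP$, so they determine measures and are dense in $L^1(\D_\sigma)$. As $P_\sigma$ is a contraction of $L^1(\D_\sigma)$, both consequences follow.
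\end{proof}

\paragraph{Deleting atoms}
Fix a diffuse kernel $K$ and a function $U$ as in \eqref{U}. Let $[x]:=\{U=U(x)\}$. The map $(\mu,x)\mapsto\mu[x]$ is measurable on $\PP\times\X$. Denote by $\mu_{x_1,\dots,x_n}$ the measure $\mu$ conditioned on the complement of $[x_1]\cup\dots\cup[x_n]$, when that complement has positive mass.

A given $\mu\in\PP$ charges only countably many level sets of $U$. Hence, for $K(\mu,\cdot)$-a.e.\ $a=(x,t)$, we have $\mu[x]=0$, and so
\begin{equation}\label{fresh}
\mu^a[x]=t,\qquad\text{and}\qquad(\mu^a)_x=\mu\quad\text{if }t<1 .
\end{equation}
Therefore the law $Q$ of a random probability satisfying \eqref{M} also satisfies
\begin{equation}\label{M0}
\iint F(\mu,x)\one\{0<\mu[x]<1\}\dd\mu(x)\dd Q(\mu)=\int\!\!\int_{\A_0}F(\mu^a,x)\,K(\mu,\mathrm da)\dd Q(\mu)
\end{equation}
for all measurable $F\ge0$.

\paragraph{Exchanging atoms}
It is convenient to insert atoms without renormalizing. For a measure $\nu$ of total mass $r\in(0,\infty)$, let $\kappa(\nu,\cdot)$ be the image of $rK(\nu/r,\cdot)|_{\A_0}$ under $(x,t)\mapsto(x,rt/(1-t))$. For $\mu\in\PP$ and $z_j=(x_j,s_j)\in\X\times(0,\infty)$, put
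\[
R_j:=1+\sum_{i\le j}s_i,\qquad\nu_j:=\mu+\sum_{i\le j}s_i\delta_{x_i},\qquad
\kappa_n(\mu,\mathrm dz_1\cdots\mathrm dz_n):=\prod_{j=1}^n\kappa(\nu_{j-1},\mathrm dz_j).
\]
In the variables $a_j=(x_j,s_j/R_j)$, and with $\mu_j:=\nu_j/R_j=(\mu_{j-1})^{a_j}$, this reads
\begin{equation}\label{kn}
\kappa_n=R_0\cdots R_{n-1}\;K(\mu_0,\mathrm da_1)\cdots K(\mu_{n-1},\mathrm da_n)\qquad\text{on }\A_0^n .
\end{equation}
The next lemma is a version, with locations, of the symmetry of size-biased permutations in \cite{Pit}. It corresponds to the cocycle property of Papangelou kernels \cite{MWM}.

\begin{lemma}\label{l:sym}
If $K$ is diffuse and a probability measure $Q$ on $\PP$ satisfies \eqref{M0}, then $Q(\mathrm d\mu)\kappa_n(\mu,\mathrm dz_1\cdots\mathrm dz_n)$ is invariant under permutations of $z_1,\dots,z_n$.
\end{lemma}

\begin{proof}
By \eqref{fresh} and \eqref{M0}, the measure $Q(\mathrm d\mu)K(\mu,\mathrm da)$ on $\PP\times\A_0$ is the image of $\one\{0<\rho[x]<1\}Q(\mathrm d\rho)\rho(\mathrm dx)$ under $(\rho,x)\mapsto(\rho_x,(x,\rho[x]))$, and $\rho=\mu^a$ a.e. Apply this to $a_1,\dots,a_n$ in turn. It shows that $Q(\mathrm d\mu_0)\prod_jK(\mu_{j-1},\mathrm da_j)$ is obtained by drawing $\rho=\mu_n$ from $Q$ and then, for $j=n,\dots,1$, drawing $x_j$ from $\mu_j=\rho_{x_{j+1},\dots,x_n}$. The draws are restricted to the set $D_n(\rho)$ on which the $[x_i]$ are distinct, all $\rho[x_i]>0$, and $q:=1-\sum_i\rho[x_i]>0$.

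On this set $s_i=\rho[x_i]/q$ and $R_n=1/q$, and $\mu_j$ is $R_n/R_j$ times a restriction of $\rho$. Since $R_0\cdots R_{n-1}\prod_{j=1}^n(R_n/R_j)=q^{1-n}$, formula \eqref{kn} gives, for measurable $\Phi\ge0$,
\[
\iint\Phi\dd\kappa_n\dd Q=\int\!\!\int_{D_n(\rho)}q^{1-n}\,\Phi\Big(\rho_{x_1,\dots,x_n},\big(x_i,\rho[x_i]/q\big)_{i\le n}\Big)\dd\rho^{\otimes n}\dd Q(\rho).
\]
The set $D_n(\rho)$, the number $q$ and the measure $\rho_{x_1,\dots,x_n}$ are symmetric in $x_1,\dots,x_n$, and the claim follows.
\end{proof}

We spell out the case $n=2$. For $a=(x,t)$ and $b=(y,u)$ in $\A_0$, the exchange of $z_1$ and $z_2$ becomes the involution
\[
S(a,b):=(a*b,a'),\qquad a*b:=\Big(y,\frac{u}{1-t(1-u)}\Big),\qquad a':=\big(x,t(1-u)\big).
\]
It preserves $1/R_2=(1-t)(1-u)$. Multiplying \eqref{kn} by this factor, we find that
\begin{equation}\label{swap}
(1-u)\,Q(\mathrm d\mu)K(\mu,\mathrm da)K(\mu^a,\mathrm db)\quad\text{is invariant under }(\mu,a,b)\mapsto(\mu,S(a,b)).
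\end{equation}
The map $b\mapsto a*b$ keeps the location $y$ and multiplies the odds $u/(1-u)$ by $1/(1-t)$. In particular,
\begin{equation}\label{comm}
a*(c*b)=c*(a*b),\qquad a,b,c\in\A_0 .
\end{equation}

\section{Proofs and corollaries}\label{s:proofs}

To prove Theorem~\ref{t:reg}, we recover $1/H$ from $k(\cdot,p)$, for atoms $p$ of weight close to $1$. Dividing the law of $\eta$ by $H$ then removes the dependence of the kernel on $\mu$.

\begin{proof}[Proof of Theorem~\ref{t:reg}]
Let $Q:=\law\eta$, $\Lambda_0:=\Lambda|_{\A_0}$ and $\ell_a:=\log k(\cdot,a)$. For a measurable $f\colon\PP\to\mathbb R$, write $f^a(\mu):=f(\mu^a)$, and let $\osc f\in[0,\infty]$ be the difference between the $Q$-essential supremum and infimum of $f$. Put
\[
\omega(b):=\sup_{a\in\A}\ \sup_{\mu,\mu'\in\PP}\big|\ell_a^b(\mu)-\ell_a^b(\mu')\big|\in[0,\infty],\qquad b\in\A_0 .
\]
The sets $\{\mu^{(y,u)}:\mu\in\PP\}$ decrease as $u$ increases, so $\omega(a*b)\le\omega(b)$. By (R3), $\omega(y,u)\to0$ as $u\uparrow1$ for $y\in Y$. We shall not need $\omega$ to be measurable. Taking for $F$ in \eqref{M} the indicator of a $Q$-null set, and using $k>0$, we see that
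\begin{equation}\label{ac}
\text{the image of $Q\otimes\Lambda$ under $(\mu,a)\mapsto\mu^a$ is absolutely continuous with respect to $Q$.}
\end{equation}

\emph{Step 1: consequences of the symmetry.}
The measure in \eqref{swap} has a positive finite density with respect to $Q\otimes\Lambda_0^{\otimes2}$. Hence $S_*\Lambda_0^{\otimes2}$ is equivalent to $\Lambda_0^{\otimes2}$. In particular, the image of $\Lambda_0^{\otimes2}$ under $*$ is absolutely continuous with respect to $\Lambda_0$. The derivative $\mathrm dS_*\Lambda_0^{\otimes2}/\mathrm d\Lambda_0^{\otimes2}$ does not depend on $\mu$. Comparing densities in \eqref{swap}, we therefore obtain a measurable set $\mathcal G\subseteq\A_0^2$ of full measure such that
\[
\ell_a+\ell_b^a-\ell_{a*b}-\ell_{a'}^{a*b}\quad\text{is $Q$-a.e.\ constant, for each }(a,b)\in\mathcal G .
\]
The last term has oscillation at most $\omega(a*b)\le\omega(b)$, and the second at most $\omega(a)$. Thus, for $(a,b)\in\mathcal G$,
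\begin{align}
\osc(\ell_a+\ell_b^a-\ell_{a*b})&\le\omega(b),\label{o1}\\
\osc(\ell_a-\ell_{a*b})&\le\omega(a)+\omega(b).\label{o2}
\end{align}

We also claim that
\begin{equation}\label{sel}
\text{for each $\Lambda_0$-null set $N$ there are $y\in Y$ and $u_n\uparrow1$ with $(y,u_n)\in\A_0\setminus N$ for all $n$.}
\end{equation}
To see this, let $b_0,c_1,c_2,\dots$ be i.i.d.\ with law proportional to $\Lambda_0$, and let $b_n:=c_n*b_{n-1}$. By induction, the law of $b_n$ is absolutely continuous with respect to $\Lambda_0$, so a.s.\ no $b_n$ lies in $N$. The odds of the weight of $b_n$ are multiplied at each step by i.i.d.\ factors larger than $1$, so the weights increase to $1$ a.s. All $b_n$ have the location of $b_0$, which is in $Y$ with positive probability. This proves \eqref{sel}. In particular, $\omega$ takes arbitrarily small values outside any null set.

\emph{Step 2: construction of $H$.}
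For $\Lambda_0^{\otimes3}$-a.e.\ $(a,b,c)$, the three pairs
\[
(a,b),\qquad(a,c*b),\qquad(c,a*b)
\]
belong to $\mathcal G$. Let $\eps>0$. By Fubini's theorem and \eqref{sel}, we can choose first $a$ and then $b$ so that $\omega(a),\omega(b)\le\eps$ and the three pairs are in $\mathcal G$ for a.e.\ $c$. Put $p:=a*b$. By \eqref{o2} for the first two pairs, and \eqref{comm},
\[
\osc(\ell_p-\ell_{c*p})\le\osc(\ell_a-\ell_{a*b})+\osc(\ell_a-\ell_{a*(c*b)})\le4\eps .
\]
By \eqref{o1} for the third pair, $\osc(\ell_c+\ell_p^c-\ell_{c*p})\le\eps$. Hence $\osc(\ell_c+\ell_p^c-\ell_p)\le5\eps$ for a.e.\ $c$.

Taking $\eps=2^{-n}$, we get functions $h_n=-\ell_{p_n}$ such that, for all $c$ outside a null set and all $n$,
\begin{equation}\label{hn}
\osc(\ell_c-h_n^c+h_n)\le5\cdot2^{-n},\qquad\osc h_n^c\le\omega(c).
\end{equation}
It follows that $\osc(h_{n+1}-h_n)\le10\cdot2^{-n}+2\omega(c)$, and by \eqref{sel} the last term can be dropped. After adding a constant to each $h_n$, we may thus assume that $|h_{n+1}-h_n|\le10\cdot2^{-n}$ $Q$-a.e. Let $h:=\limsup_nh_n$ where this is finite, and $h:=0$ elsewhere. Then $h_n\to h$ $Q$-a.e. By \eqref{ac}, also $h_n^c\to h^c$ $Q$-a.e., for a.e.\ $c$. Passing to the limit in \eqref{hn}, we obtain $\osc h^c\le\omega(c)$ for a.e.\ $c$, and
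\begin{equation}\label{cob}
k(\mu,c)=\exp\big(h(\mu^c)-h(\mu)+\psi(c)\big)\qquad Q\otimes\Lambda_0\text{-a.e.},
\end{equation}
where $\psi(c):=\tan\int\arctan(\ell_c-h^c+h)\dd Q$ is measurable.

Each $h_n$ satisfies $|h_n(\mu)-h_n(\mu')|\le d_k(\mu,\mu')$. If $d_k$ is finite, then $\limsup_nh_n$ is finite everywhere and satisfies the same bound. This is \eqref{mod} for $H:=e^h$.

\emph{Step 3: reduction to a constant kernel.}
Let $\tilde Q:=e^{-h}Q$ and $\tilde\Lambda:=e^\psi\Lambda_0$. Applying \eqref{M0} to $Fe^{-h}$ and using \eqref{cob}, we get
\begin{equation}\label{Mt}
\iint F(\mu,x)\one\{0<\mu[x]<1\}\dd\mu(x)\dd\tilde Q(\mu)=\iint F(\mu^a,x)\dd\tilde\Lambda(a)\dd\tilde Q(\mu).
\end{equation}
We check that $\tilde Q$ is finite. The sets $E_j:=\{c\in\A_0:h^c\ge-j\ Q\text{-a.e.}\}$ are measurable. Up to a null set, their union contains every $c$ with $\omega(c)<\infty$. By \eqref{sel}, $\tilde\Lambda E_j>0$ for some $j$. Then \eqref{Mt} with $F=\one\{h(\mu)\ge-j\}$ yields
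\[
\tilde\Lambda E_j\cdot\tilde Q\PP\le\tilde Q\{h\ge-j\}\le e^j .
\]
Adding a constant to $h$, we may therefore assume that $\tilde Q\PP=1$. Taking $F=1$ shows that $\lambda:=\tilde\Lambda\A_0\in(0,1]$.

\emph{Step 4: identification of $\tilde\Lambda$.}
We use an induction on moments, in the manner of \cite{Pit,Last}. By \eqref{swap} for $\tilde Q$ and the constant kernel $\tilde\Lambda$, the measure $(1-u)\tilde\Lambda(\mathrm da)\tilde\Lambda(\mathrm db)$ is $S$-invariant. Composition with $S$ turns $\one_B(y)\,t^n(1-u)^n$ into $\one_B(x)\,u^n$. So, if $(X,T)$ has law $\tilde\Lambda/\lambda$ and $m_n:=\E T^n>0$, then
\begin{equation}\label{mom}
m_n\,\E\big[\one_B(X)(1-T)^{n+1}\big]=\mathbb P(X\in B)\,(m_n-m_{n+1}),\qquad n\ge0,\ B\in\mathcal X .
\end{equation}
Thus the moments of $1-T$ given $\{X\in B\}$ do not depend on $B$, and $X$ and $T$ are independent.

For $B=\X$, equation \eqref{mom} is linear in $m_{n+1}$, with coefficient $1+(-1)^{n+1}m_n$. This is non-zero for $n\ge1$, so $m_1\in(0,1)$ determines all moments. Let $\beta:=1/m_1-1$. The law $\beta(1-t)^{\beta-1}\dd t$ has mean $m_1$. It also satisfies \eqref{mom}, since for this law both $\E(1-T)^{n+1}$ and $1-m_{n+1}/m_n$ equal $\beta/(\beta+n+1)$. Hence
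\[
\tilde\Lambda=\lambda\Lambda_\sigma,\qquad\sigma:=\beta\law X ,
\]
and $\sigma$ is diffuse by (R1).

\emph{Step 5: the endpoints.}
Let $D(\mu):=\mu\{x:\mu[x]=0\}$. By \eqref{fresh} and \eqref{M} with $F=G(\mu)\one\{\mu[x]=0\}$, for arbitrary $G\ge0$, we have $K(\mu,\X\times\{0\})=D(\mu)$ for $Q$-a.e.\ $\mu$. By \eqref{ac}, for a.e.\ $b=(y,u)$ this equality holds at $\mu^b$ for some $\mu$. Then
\[
K(\delta_y,\X\times\{0\})\le e^{\omega(b)}D(\mu^b)\le e^{\omega(b)}(1-u)
\]
whenever $\omega(b)<\infty$. By \eqref{sel}, the left-hand side vanishes for some $y$. As $k>0$, we get $\Lambda(\X\times\{0\})=0$.

Next, let $\PP_1:=\{\mu:\int\mu[x]\dd\mu(x)=1\}$ be the set of probability measures carried by a single level set of $U$. Apply \eqref{Mt} to the bounded function
\[
F(\mu,x)=\one_{\PP_1}(\mu_x)\,(1-\mu[x])\,(1-2\mu[x]).
\]
On the left, only measures carried by exactly two level sets contribute. If their masses are $r$ and $1-r$, the inner integral is $r(1-r)(1-2r)+(1-r)r(2r-1)=0$. By \eqref{fresh}, the right-hand side is
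\[
\tilde Q\PP_1\cdot\lambda\beta\int_0^1(1-t)^\beta(1-2t)\dd t=\tilde Q\PP_1\cdot\frac{\lambda\beta^2}{(\beta+1)(\beta+2)} .
\]
Hence $Q\PP_1=0$. But \eqref{M} with $F=\one\{\mu[x]=1\}$ gives $Q\PP_1=\E K(\eta,\X\times\{1\})$, so $\Lambda(\X\times\{1\})=0$.

We have shown that $\Lambda=\Lambda_0$. By \eqref{M} and \eqref{fresh}, the indicator in \eqref{Mt} equals $1$ a.e. Consequently $\lambda=1$ and $\tilde Q$ is $P_\sigma$-invariant. By Lemma~\ref{l:erg}, $\tilde Q=\D_\sigma$. Thus $Q=H\D_\sigma$, and \eqref{cob} is \eqref{KH}.
\end{proof}

To prove Theorem~\ref{t:mix}, we use Lemma~\ref{l:sym} to postpone the insertion of an atom until its relative weight is small.

\begin{proof}[Proof of Theorem~\ref{t:mix}]
Let $Q:=\law\eta$ and $\eta_0:=\eta$. Given the past, draw $a_n=(x_n,t_n)$ from $K(\eta_{n-1},\cdot)$ and put $\eta_n:=(\eta_{n-1})^{a_n}$. This chain exists by the Ionescu-Tulcea theorem, and it is stationary by \eqref{M}. As in \S\ref{s:pre}, let
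\[
R_n:=\prod_{j=1}^n(1-t_j)^{-1},\qquad\nu_n:=R_n\eta_n,\qquad z_n:=(x_n,R_n-R_{n-1}).
\]
The increments of $\log R_n$ are stationary and strictly positive. By the ergodic theorem, $\liminf_nn^{-1}\log R_n>0$ a.s. Hence the products
\[
W_n(w):=\prod_{j=0}^{n-1}\frac{R_j}{R_j+w},\qquad w\ge0,
\]
decrease a.s.\ to a continuous function $W$ with $W(0)=1$.

\emph{Step 1: postponing the first atom.}
By \eqref{kn}, the law of $(\eta,z_1,\dots,z_{n+1})$ is $(R_1\cdots R_n)^{-1}Q\otimes\kappa_{n+1}$. Thus, for bounded measurable $G,f\ge0$,
\[
(1+w)\,\E\big[G(\eta)f(z_1)W_{n+1}(w)\big]=\iint G(\mu)f(z_1)\prod_{j=1}^n\frac1{R_j+w}\dd\kappa_{n+1}\dd Q .
\]
By Lemma~\ref{l:sym}, we may replace $(z_1,\dots,z_{n+1})$ by $(z_{n+1},z_1,\dots,z_n)$ in the integrand. This turns $R_j$ into $R_{j-1}+s_{n+1}$. Using \eqref{kn} for the first $n$ atoms, we obtain
\begin{equation}\label{post}
(1+w)\,\E\big[G(\eta)f(z_1)W_{n+1}(w)\big]=\E\Big[G(\eta)\int f(x,s)\,W_n(s+w)\,\kappa(\nu_n,\mathrm dx\dd s)\Big].
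\end{equation}
Let $M(\eta)$ denote the supremum in \eqref{dom}. By the definition of $\kappa$,
\begin{equation}\label{cdf}
\frac{\kappa(\nu_n,B\times(0,s])}{s}=\frac{1-\eps}{\eps}\,K\big(\eta_n,B\times(0,\eps]\big)\le M(\eta_n),\qquad\eps:=\frac s{R_n+s}.
\end{equation}

\emph{Step 2: the density at zero is invariant.}
In \eqref{post} take $n=1$, $w=0$ and $f=\delta^{-1}\one_{B\times(0,\delta]}$, and let $\delta\downarrow0$. By \eqref{germ}, \eqref{cdf} and dominated convergence, $\E[G(\eta)\sigma_\eta B]=\E[G(\eta)\sigma_{\eta_1}B]$. So $\sigma_\eta B=\E[\sigma_{\eta_1}B\mid\eta]$. The variables $\sigma_\eta B$ and $\sigma_{\eta_1}B$ are integrable and have the same law. The equality case of Jensen's inequality for $v\mapsto\sqrt{1+v^2}$ shows that they agree a.s. By stationarity,
\begin{equation}\label{inv}
\sigma_{\eta_n}B=\sigma_\eta B\quad\text{a.s., for all $n$ and each }B\in\mathcal X .
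\end{equation}

\emph{Step 3: passage to the limit.}
Fix $B\in\mathcal X$ and $L>0$. For $\delta\in(0,1)$, let
\[
\Delta_\delta(\mu):=\sup_{0<\eps\le\delta}\Big|\frac{1-\eps}\eps K\big(\mu,B\times(0,\eps]\big)-\sigma_\mu B\Big|.
\]
Then $\E\Delta_\delta(\eta)\to0$ as $\delta\downarrow0$, by \eqref{germ} and \eqref{dom}. By \eqref{cdf} and \eqref{inv},
\[
\gamma_n:=\sup_{0<s\le L}\big|\kappa(\nu_n,B\times(0,s])-s\,\sigma_\eta B\big|\le L\Delta_\delta(\eta_n)+LM(\eta_n)\one\{R_n<L/\delta\}.
\]
The variables $M(\eta_n)$ are integrable and identically distributed, and $R_n\to\infty$. Letting $n\to\infty$ and then $\delta\downarrow0$, we get $\E\gamma_n\to0$.

The function $s\mapsto W_n(s+w)$ is continuous and decreasing, with values in $[0,1]$. On $(0,L]$ it is therefore a mixture, of total mass at most $1$, of indicators $\one_{(0,s]}$ with $s\le L$. So, for $f=\one_{B\times(0,L]}$, the inner integral in \eqref{post} differs from $\sigma_\eta B\int_0^LW_n(s+w)\dd s$ by at most $\gamma_n$. In the limit,
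\begin{equation}\label{lim}
(1+w)\,\E\big[G(\eta)\one_{B\times(0,L]}(z_1)W(w)\big]=\E\Big[G(\eta)\,\sigma_\eta B\int_0^LW(s+w)\dd s\Big].
\end{equation}

\emph{Step 4: identification.}
Let $\varphi_\mu(w)$ be the expectation of $W(w)$ for the chain started at $\mu$, and let $\beta_\mu:=\sigma_\mu\X$. For $Q$-a.e.\ $\mu$, the function $\varphi_\mu$ is continuous and $\varphi_\mu(0)=1$. Take $B=\X$ and $L\uparrow\infty$ in \eqref{lim}. With the convention $0\cdot\infty=0$, we get for $Q$-a.e.\ $\mu$ and all rational $w\ge0$,
\[
(1+w)\varphi_\mu(w)=\beta_\mu\int_w^\infty\varphi_\mu(s)\dd s .
\]
The case $w=0$ shows that $\beta_\mu>0$ and that the integral is finite. The equation then extends to all $w\ge0$. Differentiating gives $(1+w)\varphi_\mu'=-(\beta_\mu+1)\varphi_\mu$, so $\varphi_\mu(w)=(1+w)^{-\beta_\mu-1}$. By \eqref{lim} with $w=0$, the conditional law of $z_1$ given $\eta$ is $\mathrm d\sigma_\eta(x)(1+s)^{-\beta_\eta-1}\dd s$. Under $s=t/(1-t)$ this becomes $\Lambda_{\sigma_\eta}$, which proves the claim about $K$.

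Together with \eqref{inv}, applied to products of rectangles, this shows that given $\eta$ the $a_n$ are i.i.d.\ with law $\Lambda_{\sigma_\eta}$. Let $C\subseteq\PP$ belong to the $\sigma$-algebra generated by $\mu\mapsto\sigma_\mu$. By \eqref{inv}, $\one_C(\eta_n)=\one_C(\eta)$ a.s. For a cylinder function $f$, stationarity and Lemma~\ref{l:erg} give
\[
\E[\one_C(\eta)f(\eta)]=\E[\one_C(\eta)f(\eta_n)]=\E\big[\one_C(\eta)P_{\sigma_\eta}^nf(\eta)\big]\longrightarrow\E\Big[\one_C(\eta)\int f\dd\D_{\sigma_\eta}\Big].
\]
This identifies the conditional law of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $(i)$ holds, the constant kernel $\Lambda_\sigma$ has the properties required in $(ii)$ and $(iii)$.

Assume $(ii)$. By Lemma~\ref{l:mass}, Theorem~\ref{t:reg} applies. Since $K$ is Markov, \eqref{KH} gives $P_\sigma H=H$ $\D_\sigma$-a.e. By Lemma~\ref{l:erg}, $H=1$ a.e. Hence $\eta\sim\D_\sigma$, and $K(\eta,\cdot)=\Lambda_\sigma$ a.s.\ by \eqref{KH} and the invariance of $\D_\sigma$.

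Assume $(iii)$, with density $\sigma$. Theorem~\ref{t:mix} gives $\sigma\ne0$, $\eta\sim\D_\sigma$ and the form of $K$. By \eqref{U} and \eqref{germ}, $\sigma\{U=r\}=0$ for every $r$, so $\sigma$ is diffuse.
\end{proof}

\begin{corollary}[Continuous densities]
Endow $\PP$ with the total variation distance. For a random probability $\eta$, the following are equivalent:
\begin{enumerate}
\item[$(i)$] $\law\eta=e^h\D_\sigma$ for some finite diffuse $\sigma\neq0$ and some measurable, uniformly continuous $h\colon\PP\to\mathbb R$;
\item[$(ii)$] $\eta$ satisfies \eqref{M} with a kernel $k\Lambda$ such that \textup{(R1)} and \textup{(R2)} hold, $\Lambda\A_0>0$, and the family $(\log k(\cdot,a))_{a\in\A}$ is uniformly equicontinuous.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume $(i)$. The identity for $\D_\sigma$, applied to $Fe^h$, is \eqref{M} with $\Lambda=\Lambda_\sigma$ and $\log k(\mu,a)=h(\mu^a)-h(\mu)$. The maps $\mu\mapsto\mu^a$ are $1$-Lipschitz, so $(ii)$ holds. Conversely, the kernel in $(ii)$ is regular with $Y=\X$. Subdividing the segment from $\mu$ to $\mu'$ shows that $d_k(\mu,\mu')<\infty$. Now use Theorem~\ref{t:reg} and \eqref{mod}.
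\end{proof}

\begin{corollary}[Stability]
Let a random probability $\eta$ satisfy \eqref{M} with a regular kernel such that $k(\mu,a)\le e^\eps k(\mu',a)$ for all $\mu,\mu',a$. Then, for some finite diffuse $\sigma\ne0$,
\[
e^{-\eps}\D_\sigma\le\law\eta\le e^\eps\D_\sigma .
\]
\end{corollary}

\begin{proof}
By \eqref{mod}, $\sup H\le e^\eps\inf H$, while $\int H\dd\D_\sigma=1$.
\end{proof}

\begin{remark}
The bound depends neither on $\X$ nor on $\beta$. Inequality \eqref{mod} cannot be improved: if $H(\mu)$ is proportional to $e^{\eps\mu B}$ and $k(\mu,a)=H(\mu^a)/H(\mu)$, both sides equal $\eps|\mu B-\mu'B|$.
\end{remark}

\begin{corollary}[Mixtures]
Let $\X$ be standard Borel. The law of a random measure $\eta$ is a mixture $\int\D_\sigma\dd\pi(\sigma)$, over finite diffuse $\sigma\ne0$ with $\int\sigma\X\dd\pi(\sigma)<\infty$, if and only if $\eta$ satisfies \eqref{M} with a diffuse Markov kernel having a dominated density at zero.
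\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{t:mix}. Indeed, $\mathcal X$ is countably generated, so $\Lambda_{\sigma_\eta}=K(\eta,\cdot)$ a.s., and $\sigma_\eta$ is diffuse. Its total mass is integrable by \eqref{dom}.

For necessity, recall that $\eta\sim\D_\sigma$ is a normalized gamma process \cite{Fer}. By the law of large numbers, the number of atoms heavier than $\eps$ is a.s.\ asymptotic to $\beta\log(1/\eps)$. The locations of the atoms, ranked by weight, are i.i.d.\ with law $\sigma/\beta$. So there is a measurable map $\mu\mapsto\sigma_\mu$ into the finite diffuse non-zero measures with $\sigma_\mu=\sigma$ $\D_\sigma$-a.e., for every such $\sigma$. Then \eqref{M} and \eqref{germ} hold for the mixture with $K(\mu,\cdot)=\Lambda_{\sigma_\mu}$, and the supremum in \eqref{dom} is at most $\max(1,\sigma_\eta\X)$.
\end{proof}

\section{Counterexamples}\label{s:ex}

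In each example below, $\eta$ satisfies \eqref{M} with a Markov kernel but is not a Dirichlet--Ferguson process.

\begin{example}[Diffuseness]
Let $\X=\{0,1\}$, $\sigma_0=3\delta_0+\delta_1$, $\sigma_1=\delta_0+3\delta_1$ and $\eta\sim\frac13\D_{\sigma_0}+\frac23\D_{\sigma_1}$. The law of $\eta\{1\}$ has density $(1-p)^2+2p^2$, which is not a Beta density. Identity \eqref{M} holds with
\[
K(\mu,\cdot)=\frac{(1-p)^2\Lambda_{\sigma_0}+2p^2\Lambda_{\sigma_1}}{(1-p)^2+2p^2},\qquad p=\mu\{1\}.
\]
With $\Lambda=\Lambda_{\sigma_0}$, this kernel satisfies (R2) and (R3).
\end{example}

\begin{example}[Positivity]
Let $\X=[0,1]$, and let $\sigma_0$ and $\sigma_1$ be Lebesgue measure on $[0,\frac12)$ and on $[\frac12,1]$. Put $K(\mu,\cdot)=\Lambda_{\sigma_0}$ if $\mu([0,\frac12))\ge\frac12$, and $K(\mu,\cdot)=\Lambda_{\sigma_1}$ otherwise. Then $\eta\sim\frac12(\D_{\sigma_0}+\D_{\sigma_1})$ satisfies \eqref{M}. The kernel has a non-negative density with respect to $\Lambda_{\sigma_0}+\Lambda_{\sigma_1}$, and it is constant near each Dirac mass.
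\end{example}

\begin{example}[Small weights]
We construct a Markov kernel satisfying (R1), (R2) and \eqref{dom}, with $\frac12\le k\le\frac32$, for which the convergence in (R3) is uniform on $\{t\ge\eps\}$ for every $\eps>0$. The solution is not even a mixture of Dirichlet--Ferguson processes with diffuse parameters.

Let $\X=[0,1]$, and let $f:=\frac12$ on $[0,\frac12)$ and $f:=-\frac12$ on $[\frac12,1]$. Let $p_1>p_2>\cdots$ be the ranked weights of a Dirichlet--Ferguson process whose parameter is Lebesgue measure. Let $(Z_v)_{v\in\mathbb R}$ be an independent stationary Markov process on $\{-1,1\}$ that changes sign at rate $1$. Given these, let $X_1,X_2,\dots$ be independent, with $X_i$ having density $1+Z_{\log p_i}f$. Put $\eta:=\sum_ip_i\delta_{X_i}$. For $i<j$,
\[
\E[f(X_i)f(X_j)]=\tfrac1{16}\,\E\big[(p_j/p_i)^2\big].
\]
This strictly decreases in $j$. The ranked locations are therefore not exchangeable, and $\eta$ is not a mixture of the stated kind.

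For $\mu\in\PP$, define
\[
L_n(\mu):=\prod_{y:\ \mu\{y\}>1/n}\big(1+Z_{\log\mu\{y\}}f(y)\big),\qquad
m(\mu,v):=\limsup_n\frac{\E[Z_vL_n(\mu)]}{\E[L_n(\mu)]}.
\]
By Bayes' formula and martingale convergence, $m(\eta,v)=\E[Z_v\mid\eta]$ a.s.

Delete a size-biased atom $(X,T)$ from $\eta$, and let $\eta'$ be the renormalized remainder. By the identity for $\D_\sigma$ with $\beta=1$, the weight $T$ is uniform and independent of the ranked weights of $\eta'$, which have the law of $(p_i)$. By stationarity, $Z'_v:=Z_{v+\log(1-T)}$ is a copy of $Z$ independent of both. Hence $(\eta',Z')$ has the law of $(\eta,Z)$ and is independent of $T$. Given $(\eta',Z',T)$, the location $X$ has density $1+Z'_{\log(T/(1-T))}f$. So \eqref{M} holds with $\Lambda$ the Lebesgue measure on $\A$ and
\[
k(\mu,x,t)=1+f(x)\,m\Big(\mu,\log\frac t{1-t}\Big),\quad0<t<1,\qquad k(\mu,x,0)=k(\mu,x,1)=1 .
\]
The weight is uniform under each $K(\mu,\cdot)$, so $K$ is Markov and \eqref{dom} holds.

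Finally, let $\mu\{y\}\ge u>\frac12$, and put $v_0:=\log(1-u)$ and $v_1:=\log\mu\{y\}$. The factors of $L_n(\mu)$ other than that of $y$ depend only on $(Z_v)_{v\le v_0}$. Let $\E'$ denote expectation reweighted by these factors. For $n\ge2$ and $v\ge v_0$, the Markov property gives
\[
\frac{\E[Z_vL_n(\mu)]}{\E[L_n(\mu)]}=\frac{\E'Z_v+f(y)e^{-2|v-v_1|}}{1+f(y)\E'Z_{v_1}},\qquad|\E'Z_v|\le e^{-2(v-v_0)} .
\]
As $u\uparrow1$, we get $m(\mu,v)\to f(y)e^{-2|v|}=m(\delta_y,v)$, uniformly in such $\mu$ and in $v$ bounded below. Thus neither the uniformity in (R3) as $t\downarrow0$, nor the existence of the limit \eqref{germ}, can be omitted.
\end{example}

{\small
\begin{thebibliography}{99}
\bibitem{DSL} L.~Dello Schiavo and E.~Lytvynov. A Mecke-type characterization of the Dirichlet--Ferguson measure. \emph{Electron. Commun. Probab.} 28 (2023), no.~21. arXiv:1706.07602.
\bibitem{Fer} T.~S. Ferguson. A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1 (1973), 209--230.
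\bibitem{GLMP} M.~F. Gil-Leyva, A.~Lijoi, R.~H. Mena and I.~Pr\"unster. Markov stick-breaking processes. arXiv:2601.16561 (2026).
\bibitem{GHP} A.~Gnedin, C.~Haulk and J.~Pitman. Characterizations of exchangeable partitions and random discrete distributions by deletion properties. arXiv:0909.3642 (2009).
\bibitem{Han} K.~Handa. Quasi-invariance and reversibility in the Fleming--Viot process. \emph{Probab. Theory Related Fields} 122 (2002), 545--566.
\bibitem{Koz} O.~K. Kozlov. Gibbs description of a system of random variables. \emph{Probl. Inf. Transm.} 10 (1974), 258--265.
\bibitem{Last} G.~Last. An integral characterization of the Dirichlet process. \emph{J. Theoret. Probab.} 33 (2020), 918--930. Theorem numbers refer to arXiv:1803.11465.
\bibitem{MWM} K.~Matthes, W.~Warmuth and J.~Mecke. Bemerkungen zu einer Arbeit von Nguyen Xuan Xanh und Hans Zessin. \emph{Math. Nachr.} 88 (1979), 117--127.
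\bibitem{McC} J.~W. McCloskey. \emph{A model for the distribution of individuals by species in an environment.} Ph.D. thesis, Michigan State University, 1965.
\bibitem{Mecke} J.~Mecke. Station\"are zuf\"allige Ma\ss e auf lokalkompakten Abelschen Gruppen. \emph{Z. Wahrsch. Verw. Gebiete} 9 (1967), 36--58.
\bibitem{NZ} X.~X. Nguyen and H.~Zessin. Integral and differential characterizations of the Gibbs process. \emph{Math. Nachr.} 88 (1979), 105--115.
\bibitem{Pit} J.~Pitman. Random discrete distributions invariant under size-biased permutation. \emph{Adv. in Appl. Probab.} 28 (1996), 525--539.
\bibitem{Set} J.~Sethuraman. A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4 (1994), 639--650.
\bibitem{Sul} W.~G. Sullivan. Potentials for almost Markovian random fields. \emph{Comm. Math. Phys.} 33 (1973), 61--74.
\end{thebibliography}
}

\end{document}
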